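# Jacobian Tuning Can Be as Slow as the Gradient Explosion It Removes

Claude

*Autonomous unpublished manuscript*

## Abstract

`AutoInit` (He, Doshi and Gromov, 2022) initializes a deep network by running SGD on auxiliary scalars until every block Jacobian has unit norm. For ReLU MLPs it can finish in one step at any depth. We determine its cost on networks with BatchNorm or LayerNorm in every block and no residual connections. Measure each of the $L$ initial block norms by the geometric mean of its Gaussian estimator. Assume that these lie in a fixed compact subset of $(1,\infty)$, and let $e^S$ be their product. If the estimator uses polynomially many Gaussian variables, then at any fixed accuracy and confidence *every* constant learning rate needs $e^{S-O(\sqrt L)}$ steps. This includes rates far above the stability threshold. A suitable rate succeeds in $e^S\,\mathrm{poly}(L)$ steps. The slowdown occurs although every stationary point of the loss is a global minimum. For ReLU BatchNorm MLPs on a suitably scaled orthogonal batch of fixed size at least 6, with superlinear and subexponential width, the optimal number of steps is $\chi^{L+o(L)}$. Here $\chi>1$, and $\chi\to\pi/(\pi-1)$ as the batch size grows.

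## 1 Introduction

Gradients in a deep network grow or decay exponentially unless the initialization is critical. For simple architectures the critical hyperparameters can be computed at infinite width [2, 4, 5]. The same analysis predicts that BatchNorm [6] without residual connections makes gradients explode for every constant choice of weight and bias variances [3].

A second approach finds the layer scales numerically. LSUV [7] normalizes the forward pass, while MetaInit [8] and GradInit [9] optimize the scales by gradient methods. `AutoInit` [1] minimizes the squared logarithms of the block Jacobian norms. Its authors solve the tuning dynamics for ReLU MLPs, where the layers decouple, and give learning rates that converge in one step. For other common activations they argue that the tuning suffers only mildly from exploding and vanishing gradients of its own. They then apply the method to BatchNorm networks, without a convergence analysis.

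We show that on such networks the number of tuning steps is, to leading exponential order, the explosion factor that the tuning has to remove. The closest lower bounds we know concern the training of deep linear networks: Shamir [10] treats scalar networks, and Wang et al. [11, Theorem 3] treat an ill-conditioned initialization at any constant learning rate. Those losses contain a product of $L$ layers. The `AutoInit` loss was designed to avoid such a product, and in our setting each of its terms involves only two scalars. Our lower bound must also control the large jumps that occur when a scalar passes close to zero.

### 1.1 Criticality in Normalized Networks

Fix the weights of a finite network and a batch $B$. Let $h^l$ collect the $N_l$ outputs of block $l$ over the batch. We introduce scalars $a_1,\dots,a_{L+1}$ and set

$$h^1=|a_1|\,\bar h^1,\qquad h^{l+1}=|a_{l+1}|\,\mathcal F^{l+1}(h^l),\quad 1\le l\le L,\tag{1}$$

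where $\bar h^1$ is fixed. The scalars rescale standard deviations, so we let them act through their absolute values. Section 3 comments on signed scalars.

**Definition 1.1 (Normalized network).** The network (1) is *normalized* if $\mathcal F^l(sh)=\mathcal F^l(h)$ for every block and every $s>0$.

As in [1], normalization layers have no regularizing constant in the denominator. Examples include the Pre-BN MLP of [1, Section 3] with residual strength $\mu=0$, bias-free LayerNorm MLPs, and Conv–BatchNorm–ReLU blocks with tuned gains and zero shifts. Biases that precede a BatchNorm affect no Jacobian, so their auxiliary scalars can be ignored.

**Definition 1.2 (APJN [1, 2]).** The average partial Jacobian norm of the given network is

$$\mathcal J^{m,m'}=\frac1{|B|N_{m'}}\Big\|\frac{\partial h^{m'}}{\partial h^m}\Big\|_F^2 .$$

The network is *critical* if $\mathcal J^{l,l+1}=1$ for $1\le l\le L$.

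We assume that the block Jacobians exist and are nonzero. The derivative of a scale-invariant map is homogeneous of degree $-1$. Hence, at any width,

$$\mathcal J^{m,m'}(a)=\frac{a_{m'}^2}{a_m^2}\,\mathcal J^{m,m'}(\mathbf 1).\tag{2}$$

### 1.2 The Tuning Algorithm

`AutoInit` replaces each $\mathcal J^{l,l+1}$ by an unbiased estimator $\hat{\mathcal J}^{l,l+1}$, an average of squared norms of products of the Jacobian with Gaussian probes [1, 12]. This is a positive semidefinite quadratic form in at most $D$ standard Gaussian variables. We draw the probes independently for each block and each step.

> **Algorithm 1** (`AutoInit` with SGD [1]).
> Set $a_l(0)=1$ for all $l$. For $t=0,1,\dots$, draw new probes and set
> $$a(t+1)=a(t)-\eta_t\nabla_a\,\frac12\sum_{l=1}^L\big[\log\hat{\mathcal J}^{l,l+1}(a(t))\big]^2 .$$

We write

$$c_l=\mathbb E\log\hat{\mathcal J}^{l,l+1}(\mathbf 1),\qquad S=\sum_{l=1}^Lc_l,\qquad\kappa=5(D+2),$$

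with the expectation taken over the probes. Thus $e^S$ measures the initial gradient explosion. We also consider *exact Jacobians*, meaning $\hat{\mathcal J}=\mathcal J$, in which case we set $\kappa=1$.

In Section 2 we state matching lower and upper bounds for Algorithm 1. In Section 3 we apply them to ReLU BatchNorm MLPs and discuss which changes to the algorithm help. The proofs are in the appendix.

## 2 AutoInit for Normalized Networks

**Loss function.** For fixed probes the estimator also obeys (2). So $\log\hat{\mathcal J}^{l,l+1}=r_l+\xi_l$, where

$$r_l=c_l+\log\frac{a_{l+1}^2}{a_l^2}.$$

The noise variables $\xi_l(t)$ are independent and centered, and their laws do not depend on $a$ or $t$. Up to a constant, the expected objective of Algorithm 1 is

$$\mathcal L=\frac12\sum_{l=1}^Lr_l^2 .$$

With exact Jacobians this is the Jacobian Log Loss (JLL) of [1].

Set $r_0=r_{L+1}=\xi_0=\xi_{L+1}=0$. The update is

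$$a_l(t+1)=a_l(t)+\frac{2\eta_t\,\hat d_l(t)}{a_l(t)},\qquad \hat d_l=d_l+\xi_l-\xi_{l-1},\qquad d_l=r_l-r_{l-1}.\tag{3}$$

If $\nabla\mathcal L=0$, then every $d_l$ vanishes, and so does every $r_l$. All stationary points are therefore global minima.

**Lower bound.** At a minimum, $a_1^2/a_{L+1}^2=e^S$. Our main result limits how far apart $T$ steps can drive the scalars at the two ends of the network.

**Theorem 2.1.** *Consider a normalized network with $|c_l|\le c_+$. Run Algorithm 1 with the Gaussian estimator and rates $\eta_t\in[\eta/R,\eta]$. Here $\eta>0$ and $R\ge1$ are arbitrary, and $\eta_t$ may depend on the earlier steps. For $T\ge1$ and $\delta\in(0,1)$ put*

$$M=9LT/\delta,\qquad\nu=\kappa R,\qquad j=\lceil\sqrt{\log M}\,\rceil,$$

*and assume $j\le L-3$. With probability at least $1-\delta$, for every $t\le T$ there are $m\in\{2,3\}$ and $m'\in\{L+1-j,\dots,L\}$ with*

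$$\frac{a_m(t)^2}{a_{m'}(t)^2}\le\nu^9M\,e^{C\sqrt{\log M}}.\tag{4}$$

*The constant $C$ depends only on $c_+$.*

By (2), the left side of (4) is exactly the factor by which tuning has reduced $\mathcal J^{m,m'}$. So $T$ steps reduce this partial Jacobian by at most $T^{1+o(1)}$, up to factors polynomial in $L$, $\nu$ and $1/\delta$.

**Corollary 2.2.** *Fix $c_+,\epsilon>0$ and $\delta\in(0,1)$. There is a constant $C$ such that, for the networks and rates of Theorem 2.1, if $L\ge C$ and*

$$1\le T\le(\kappa R)^{-9}\,e^{S-C\sqrt L},$$

*then with probability at least $1-\delta$ both $\mathcal L$ and the JLL exceed $\epsilon$ at all times $t\le T$.*

A constant learning rate is the case $R=1$. When $S$ is linear in $L$ and $\kappa=e^{o(L)}$, the bound stays exponential for polynomially decaying schedules, which have $R=T^{O(1)}$.

**Where the slowdown comes from.** Measure $a_l^2$ in units of $\eta$.

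- A value much larger than 1 changes only by a logarithmic amount per step. So $T$ steps move it by about $T$ at most.
- A value much smaller than 1 can only be reached through a near-cancellation in (3). The noise makes it unlikely that many layers experience this at once.
- A single near-cancellation is typically followed by a jump, which can be as large as $T^2$. We show that two adjacent layers are unlikely to be both far above $T$ for this reason. This step gives the sharp exponent.

**Upper bound.** The exponent in Corollary 2.2 cannot be improved.

**Theorem 2.3.** *Consider a normalized network with $0<c_-\le c_l\le c_+$, and use the Gaussian estimator or exact Jacobians. For $\epsilon,\delta\in(0,1)$ there is a constant learning rate with which Algorithm 1, with probability at least $1-\delta$, reaches $\mathcal L\le\epsilon$ within*

$$e^S\,\mathrm{poly}(L,1/\epsilon,1/\delta,\log\kappa)$$

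*steps. The polynomial depends only on $c_-$ and $c_+$.*

### 2.1 Exact Jacobians

Theorem 2.1 uses the estimator noise to exclude lucky trajectories at unstable learning rates. Without noise we obtain the same exponent for runs that are not too unstable.

**Proposition 2.4.** *Consider a normalized network with $|c_l|\le c_+$, exact Jacobians and a constant rate $\eta$. Suppose that $\eta\le\Gamma\min_la_l(t)^2$ for all $t\le T$, where $\Gamma,T\ge1$. Then for all $t\le T$,*

$$\frac{\max_la_l(t)^2}{\min_la_l(t)^2}\le C\,\Gamma^2T\log^2(2\Gamma T),$$

*with $C$ depending only on $c_+$. If $\mathcal L\le\epsilon$ at some $t\le T$, the right side is at least $e^{S-\sqrt{2\epsilon L}}$.*

The Gauss–Newton matrix of $\mathcal L$ has diagonal entries at least $4/a_l^2$. The usual stability condition $\eta\lambda_{\max}\le2$ for this matrix therefore implies the hypothesis with $\Gamma=1$.

## 3 BatchNorm, Variants and General Strategy

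**ReLU BatchNorm MLPs.** Take the Pre-BN MLP of [1] with ReLU, no residual connections, width $N$, and independent $\mathcal N(0,\sigma_w^2/\text{fan-in})$ weights. Fix $\sigma_w$, the number of probes, and a batch size $b=|B|\ge6$. Define

$$\varrho=J_1\Big(\frac{-1}{b-1}\Big),\qquad J_1(u)=\frac{\sqrt{1-u^2}+(\pi-\arccos u)\,u}{\pi},\qquad\chi=\frac{b-2}{(b-3)(1-\varrho)}.$$

Then $\chi>1$, and $\chi\to\pi/(\pi-1)$ as $b\to\infty$. This limit is the explosion rate found in [1, 3].

**Corollary 3.1.** *Let the inputs $x\in\mathbb R^{N_0}$ be orthogonal with $|x|^2/N_0=(1-\varrho)/2$. Let $L\to\infty$ with $N/L\to\infty$ and $\log N=o(L)$, and fix $\epsilon\in(0,1)$. Let $T_*$ be the least $T$ for which Algorithm 1, with the Gaussian estimator and some constant rate, reaches $\mathcal L\le\epsilon$ within $T$ steps with probability at least $1/2$. Then, in probability over the weights,*

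$$\frac1L\log T_*\to\log\chi .$$

For orientation, $(\pi/(\pi-1))^L$ is about $460$ at $L=16$ and about $4\times10^{16}$ at $L=100$. Our bounds are asymptotic, and they do not conflict with the successful tuning of VGG19_BN in [1].

**Variants that do not help.**

- *Windows.* One may tune non-overlapping Jacobians $\mathcal J^{l,l+k}$, as proposed in [1]. Each window is itself a scale-invariant block, so for fixed $k$ our results apply to the shorter chain.
- *Kernel penalty.* The Jacobian-Kernel Loss of [1] adds $\frac\lambda2\sum_l[k_l+\log(a_{l+1}^2/a_l^2)]^2$, where $k_l$ is the initial log-ratio of the kernels of (1). Completing the square gives (3) again. The new $c_l$ is $(c_l+\lambda k_l)/(1+\lambda)$, and $\eta_t$ and $\kappa$ are multiplied by $1+\lambda$.
- *Signed scalars or fresh batches.* These make $c_l$ depend on $t$. The proof of (4) only needs $c_l$ to be bounded by $c_+$ and determined before the current probes are drawn. Under that condition (4) still holds.

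**Layerwise learning rates.** Separate rates for the layers remove the exponential cost, but they do not restore one-step convergence. When all $c_l$ are equal, the initial gradient vanishes exactly in every interior layer. This is the cancellation that [1, Section 2] sets aside for unnormalized MLPs. The standard chain argument of Nesterov [13] then gives the following.

**Proposition 3.2.** *Let $c_l=c>0$ and use exact Jacobians. Consider any method that starts at $a=\mathbf 1$ and does not move $a_l$ while all partial derivatives in $a_l$ seen so far are zero. After $t$ steps, $\mathcal J^{l,l+1}=e^c$ for all $t<l\le L-t$. Criticality therefore takes at least $\lceil L/2\rceil$ steps. Suitable nonnegative rates depending on $l$ and $t$ attain this number.*

**General Strategy.** The exponential cost comes from using one learning rate on the scalars $a_l$. For normalized networks with exact Jacobians, either of the following avoids it.

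- Run gradient descent on $\log a_l^2$ with rate $1/4$. Then $r_l\mapsto r_l+\frac14(r_{l+1}-2r_l+r_{l-1})$. This map has norm $\cos^2\frac{\pi}{2(L+1)}$, so $O(L^2\log(L/\epsilon))$ steps suffice for bounded $c_l$.
- Measure the block APJNs once and solve (2) directly, setting $a_{l+1}^2=e^{-c_l}a_l^2$.

## 4 Conclusions

On normalized networks without residual connections whose blocks all amplify gradients, the best constant learning rate for `AutoInit` needs $e^{S+o(L)}$ steps. This holds for bounded $c_l$ and a Gaussian estimator of subexponential size. The depth-independent convergence proved in [1] for ReLU MLPs thus cannot be extended to the plain BatchNorm networks considered there.

Our exponential bounds do not cover residual connections, schedules whose rates span an exponential range, or exact Jacobians at very unstable rates. For momentum and Adam we have only the linear bound of Proposition 3.2.

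## A Theoretical Details

### A.1 Noise of the Estimator

**Lemma A.1.** *For the Gaussian estimator, each $\xi_l$ with $1\le l\le L$ has a density bounded by $\kappa e^{-|s|/2}$.*

*Proof.* Write $Q=\hat{\mathcal J}/\mathcal J=\sum_{i\le D}w_ig_i^2$, with $g$ standard Gaussian, $w_i\ge0$ and $\sum w_i=1$. For $\alpha>0$,

$$\mathbb Ee^{-\alpha Q}=\prod_i(1+2\alpha w_i)^{-1/2}\le(1+2\alpha)^{-1/2}.$$

Markov's inequality, used with $\alpha=1/(2u)$ and then with $\mathbb EQ=1$, gives

$$\mathbb P(Q\le u)\le\sqrt{eu},\qquad\mathbb P(Q\ge u)\le1/u.\tag{5}$$

Integrating the first bound and using Jensen's inequality, we get $-3\le\mathbb E\log Q\le0$.

Let $p_D(s)\propto\exp(Ds/2-e^s/2)$ be the density of $\log|g|^2$. For $s'\le s$ we have $p_D(s')\ge p_D(s)e^{-D(s-s')/2}$, so $p_D(s)\le\frac D2\int_{-\infty}^sp_D$. Also $e^sp_D(s)=Dp_{D+2}(s)\le D(D+2)/2$.

Now $Q=A|g|^2$, where $A$ is independent of $|g|$ and $\mathbb EA=1/D$. The density $p(s)=\mathbb E\,p_D(s-\log A)$ of $\log Q$ therefore satisfies

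$$p(s)\le\tfrac D2\,\mathbb P(Q\le e^s)\le De^{s/2},\qquad p(s)\le\tfrac{D+2}2e^{-s}.$$

Hence $p(s)\le(D+2)e^{-|s|/2}$. Centering costs a factor of at most $e^{3/2}<5$. ∎

### A.2 Lower Bound

We prove Theorem 2.1. Define

$$y_l(t)=\frac{a_l(t)^2}{\eta},\qquad z_l(t)=y_l(t)+\frac{2\eta_t}{\eta}\hat d_l(t),\qquad\zeta_l(t)=\min\{1,z_l(t)^2\}.$$

Then (3) reads $y_l(t+1)=z_l(t)^2/y_l(t)$. Set

$$Y=\max\{\eta,1/\eta\},\qquad\Lambda=C_1\log(\nu M),\qquad U=\Lambda^8\nu^4(Y+M),\qquad q_i=\nu^{-2}M^{-2/i},$$

where $C_1$ is a large constant depending on $c_+$. Call $(l,t)$ *small* if $z_l(t)^2\le q_2$. The theorem is trivial at $t=0$.

**Step 1: one update.** Let $y'=z^2/y$ with $y>0$, $|z-y|\le2\Lambda$ and $\zeta=\min\{1,z^2\}$. Then $y'=y+2(z-y)+(z-y)^2/y$. If $y\ge4\Lambda$, we get $y/4\le y'\le y+5\Lambda$. If $y<4\Lambda$, then $|z|\le6\Lambda$. In both cases

$$\max\Big\{y-4\Lambda,\ \frac{\zeta}{4\Lambda}\Big\}\le y'\le\max\Big\{y+5\Lambda,\ \frac{36\Lambda^2}{y}\Big\}.\tag{6}$$

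In the first update $y=1/\eta$. Treating $y\le1$, $1<y<4\Lambda$ and $y\ge4\Lambda$ separately gives

$$\frac{Y\zeta_l(0)}{16\Lambda^2}\le y_l(1)\le9\Lambda^2Y,\tag{7}$$

provided $|\hat d_l(0)|\le\Lambda$.

**Step 2: unlikely events.** We exclude the following events, for times in $\{0,\dots,T-1\}$.

- **(a)** $|\xi_l(t)|>2\log(4\kappa M)$.
- **(b)** $\zeta_l(t)<q_1$.
- **(c)** $\zeta_l(t)<q_j$ for all $l$ in $I=\{L+1-j,\dots,L\}$.
- **(d)** Both $(2,t)$ and $(3,t')$ are small, where $|t-t'|\le1$.
- **(e)** For $t\ge1$ and $(m,i,k)=(2,3,1)$ or $(3,2,4)$: the point $(m,t)$ is small, $|\xi_m(t)-\xi_{m-1}(t)|\le\Lambda$, and
$$y_m(t)\le4\Lambda,\qquad y_i(t)>U,\qquad4\Lambda y_k(t)\ge\zeta_k(t-1)\ge q_1.\tag{8}$$

There are at most $(2L+7)T\le9LT$ such events. We show that each has probability at most $1/M$. Then with probability at least $1-\delta$ none occurs.

For (a), integrate the bound of Lemma A.1.

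For (b)–(d), condition on the earlier steps and on $\xi_1(t),\dots,\xi_{l-1}(t)$, where $l\le L$. Then $z_l(t)$ is an affine function of $\xi_l(t)$ with slope at least $2/R$. So $|z_l(t)|$ has conditional density at most $\nu$. The same holds for $|z_{L+1}(t)|$ given the earlier steps, by using $\xi_L(t)$. Revealing the noise in order of time and then layer, any $n$ specified variables $z_l(t)^2$ with $l\le L$ are all at most $q_n$ with probability at most $(\nu\sqrt{q_n})^n=1/M$. This handles (b), (c) and (d).

For (e), condition on the steps before $t$, which determine whether (8) holds. By Lemma A.1, the variable $\Delta=\xi_m(t)-\xi_{m-1}(t)$ has density at most $\kappa^2(2+|s|)e^{-|s|/2}$. Smallness of $(m,t)$ confines $\Delta$ to an interval of length at most $R\sqrt{q_2}\le1$. Since $y_m>0$, it also forces $\Delta\le1-d_m$. Because

$$d_m=c_m-c_{m-1}+\log\frac{y_iy_k}{y_m^2},$$

condition (8) gives

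$$e^{-d_m/2}\le\frac{8e^{c_+}\Lambda^{3/2}}{\sqrt{U\zeta_k(t-1)}}.$$

Using $|\Delta|\le\Lambda$, the conditional probability of (e) is at most

$$C'\,\frac{R\sqrt{q_2}\,\kappa^2\Lambda^{5/2}}{\sqrt{U\zeta_k(t-1)}}\;\mathbf 1\{\zeta_k(t-1)\ge q_1\},$$

where $C'$ depends only on $c_+$. The density bound for $|z_k(t-1)|$ yields

$$\mathbb E\big[\zeta_k(t-1)^{-1/2};\ \zeta_k(t-1)\ge q_1\big]\le1+\nu\log(\nu M)\le2\nu\Lambda .$$

Since $R\kappa^2\le\nu^2$ and $\nu\sqrt{q_2}=M^{-1/2}$, the probability of (e) is at most

$$\frac{2C'\nu^2\Lambda^{7/2}}{\sqrt{MU}}\le\frac{2C'}{M\sqrt\Lambda}\le\frac1M$$

for large $C_1$. From now on assume that none of (a)–(e) occurs.

**Step 3: rough bounds.** Let $1\le t\le T$, and suppose $|\hat d_l(s)|\le\Lambda$ for all $l$ and all $s<t$. Let $H$ be a set of layers with $\max_H\zeta_l(s)\ge q$ for $s=0$ and for $s=t-1$. By (6) and (7),

$$\max_{l\in H}y_l(t)\ge\max\Big\{\frac q{4\Lambda},\ \frac{Yq}{16\Lambda^2}-4\Lambda T\Big\}\ge\frac{q^2(Y+M)}{2^{10}\Lambda^4M}.\tag{9}$$

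For the last inequality, use the second entry when $Y\ge128\Lambda^3M/q$ and the first entry otherwise.

Since (b) does not occur, (9) holds for each single layer with $q=q_1$. Also $y_l(s)\ge q_1/(4\Lambda)$ for $1\le s\le t$, so (6) and (7) give

$$y_l(t)\le9\Lambda^2Y+\frac{144\Lambda^3}{q_1}+5\Lambda T\le\frac{160\Lambda^3(Y+M)}{q_1}.$$

Hence $\max_ly_l(t)/\min_ly_l(t)\le2^{18}\Lambda^7\nu^6M^7$. If $t<T$, excluding (a) then gives

$$|\hat d_l(t)|\le2c_++4\log(4\kappa M)+2\log\big(2^{18}\Lambda^7\nu^6M^7\big)\le\Lambda$$

for large $C_1$. The same estimate holds at $t=0$, where all $y_l$ are equal. By induction, $|\hat d_l(t)|\le\Lambda$ for all $t<T$. So (6), (7) and (9) hold throughout the run.

**Step 4: layers 2 and 3 are never both above $2U$.** Suppose $y_l(t)>2U$ with $1\le t\le T$. By (7), $y_l(1)\le U$, so there is a last time $s\in[1,t)$ with $y_l(s)\le U$. From time $s+1$ until time $t$, $y_l$ grows by at most $5\Lambda$ per step. Hence

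$$y_l(s+1)>2U-5\Lambda T>U+5\Lambda .$$

If $(l,s-1)$ were not small, (6) would give $y_l(s)\ge q_2/(4\Lambda)$, and then

$$y_l(s+1)\le\max\{U+5\Lambda,\ 144\Lambda^3\nu^2M\}=U+5\Lambda,$$

a contradiction. So with $u_l=s-1$, the point $(l,u_l)$ is small, and $y_l>U$ at all times from $u_l+2$ to $t$.

Suppose this happens for both $l=2$ and $l=3$ at the same $t$. Since (d) does not occur, $|u_2-u_3|\ge2$. Let $m$ be the layer with the later time, $i$ the other of the two layers, and $k$ the remaining neighbor of $m$. At time $u_m$ we have $y_i>U$, and smallness gives $y_m\le1+2\Lambda\le4\Lambda$. The other conditions in (e) follow from (6) and the exclusion of (a) and (b). Thus (e) occurs, a contradiction.

**Step 5: conclusion.** At each time $1\le t\le T$, some $m\in\{2,3\}$ has $y_m\le2U$. Since (c) does not occur, (9) applies with $H=I$ and $q=q_j$. So for some $m'\in I$,

$$\frac{y_m}{y_{m'}}\le2^{11}\Lambda^{12}\nu^8M^{1+4/j}.$$

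Finally, $M^{4/j}\le e^{4\sqrt{\log M}}$ and $\Lambda^{12}=O(\nu e^{\sqrt{\log M}})$. This proves (4). ∎

**Proof of Corollary 2.2.** We have $\log M\le c_+L+\log(9L/\delta)$. So $j=O(\sqrt L)$, and $j\le L-3$ for large $L$. On the event of Theorem 2.1,

$$\sum_{l=m}^{m'-1}r_l\ge S-(j+2)c_+-\log\frac{a_m^2}{a_{m'}^2}\ge S-\log(\nu^9T)-O(\sqrt L).$$

The implied constant depends only on $c_+$ and $\delta$. For large $C$ the right side exceeds $\sqrt{2\epsilon L}$, and Cauchy–Schwarz gives $\mathcal L>\epsilon$. Jensen's inequality gives $\log\mathcal J^{l,l+1}\ge r_l$, so the same argument applies to the JLL. ∎

**Proof of Proposition 2.4.** Now take $\Lambda=C_1\log(2\Gamma T)$. The hypothesis says $y_l\ge1/\Gamma$. As long as all earlier $|d_l|$ are at most $\Lambda$, (6) gives

$$\max\{1/\Gamma,\ 1/\eta-4\Lambda T\}\le y_l(t)\le1/\eta+36\Lambda^2\Gamma+5\Lambda T.$$

Considering $1/\eta\ge8\Lambda T$ and $1/\eta<8\Lambda T$ separately, the ratio of the two bounds is at most $49\Lambda^2\Gamma^2T$. Hence $|d_l(t)|\le2c_++2\log(49\Lambda^2\Gamma^2T)\le\Lambda$, which closes the induction. If $\mathcal L\le\epsilon$, then

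$$\log(a_1^2/a_{L+1}^2)=S-\sum_lr_l\ge S-\sqrt{2\epsilon L}.\qquad∎$$

### A.3 Upper Bound

We prove Theorem 2.3. Put $n=L+1$, $x_l=a_l^2$ and $\beta=(1-e^{-c_-})/3$. Choose

$$\tau=\frac{n^2}{\sqrt\epsilon},\qquad\gamma=\frac1{64\tau n},\qquad\Lambda=C_3\Big(n+\log\frac{\kappa}{\epsilon\delta}\Big),$$

$$\omega=\frac{\delta\gamma^2}{C_2\Lambda^3},\qquad\eta=\frac{\omega e^{-S}}{16},\qquad T=\Big\lceil\frac\tau\eta\Big\rceil .$$

Here $C_2$ is large in terms of $\beta$, and then $C_3$ is large in terms of $C_2$ and $c_\pm$. The number $T$ has the claimed size, and $\tau\le\eta T\le2\tau$. Since $T$ depends only polynomially on $\Lambda$, we can arrange

$$4\kappa nTe^{-\Lambda/2}\le\delta/3,\qquad8\kappa e^{-\Lambda/2}\le\beta\gamma/16 .$$

**Noise.** Clip every $\xi_l(t)$ to $[-\Lambda,\Lambda]$. By Lemma A.1, this changes the run with probability at most $\delta/3$, and the clipped variables have means of size at most $\beta\gamma/16$. We work with the clipped run. The means contribute at most $1/8$ to the sums below. By Kolmogorov's inequality,

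$$\Big|4\eta\sum_{s<t}\xi_l(s)\Big|\le\frac14\quad\text{for all }l\text{ and all }t\le T,\tag{10}$$

except with probability at most $2048\,n\eta\tau\Lambda^2\le\delta/3$.

**A stopping time.** Define $g_l=r_l+\gamma(n-l)$ for $0\le l\le n$. Let $t_*$ be the first time at which one of the following fails:

$$\text{(i) all }g_l\ge0,\qquad\text{(ii) }x_1\ge\tfrac12,\qquad\text{(iii) }\textstyle\sum_lx_l\le2n.$$

Before $t_*$ we have

$$x_l=x_1\exp\sum_{i<l}(r_i-c_i)\ge\tfrac12e^{-S-\gamma n^2}\ge\tfrac14e^{-S}.$$

Together with (iii), this gives $|r_l|\le\Lambda$, $|\hat d_l|\le4\Lambda$ and $w_l:=4\eta/x_l\le\omega$.

Squaring (3) gives $x_l(t+1)=x_l+4\eta\hat d_l+\eta w_l\hat d_l^2$. We sum this over layers and times. For $t\le\min\{t_*,T\}$,

$$\sum_{i\le l}x_i(t)=l+4\eta\sum_{s<t}\big(r_l(s)+\xi_l(s)\big)+E_l,\qquad0\le E_l\le32n\tau\omega\Lambda^2\le1.\tag{11}$$

With $l=n$, this shows that (iii) holds at time $t$. With $l=1$ and (10), it gives $x_1(t)\ge1-8\tau\gamma n-\frac14\ge\frac12$. So on the event (10), only (i) can cause $t_*\le T$.

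**Condition (i) persists.** By (3), one step changes $r_l$ by

$$\Delta_l=2\log\big(1+\tfrac12w_{l+1}\hat d_{l+1}\big)-2\log\big(1+\tfrac12w_l\hat d_l\big).$$

Before $t_*$ we always have $|\Delta_l|\le16\omega\Lambda\le\beta\gamma/2$.

Suppose in addition that $g_l\le\beta\gamma$, where $1\le l\le L$, and write $w=w_{l+1}$. Then $r_l<0$, so

$$w_l=we^{r_l-c_l}\le(1-3\beta)w.$$

Condition (i) for the two neighbors gives $d_{l+1}\ge(1-\beta)\gamma$ and $d_l\le(1+\beta)\gamma$. Therefore $wd_{l+1}-w_ld_l\ge\beta\gamma w$.

The means of the noise change the expected linear part of $\Delta_l$ by at most $\beta\gamma w/4$. The error from linearizing the logarithms is at most $32w^2\Lambda^2\le\beta\gamma w/4$. Thus

$$\mathbb E[\Delta_l\mid\text{past}]\ge\beta\gamma w/2,\qquad|\Delta_l|\le16w\Lambda .$$

Take $\alpha=\beta\gamma/(512\omega\Lambda^2)$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives $\mathbb E[e^{-\alpha\Delta_l}\mid\text{past}]\le1$. So $e^{-\alpha g_l}$ is a supermartingale during each visit of $g_l$ to $[0,\beta\gamma]$, stopped at $t_*$.

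Initially $g_l\ge\gamma$. By the bound on $|\Delta_l|$, the gap $g_l$ can become negative only at the end of such a visit, and each visit starts with $g_l\ge\beta\gamma/2$. By optional stopping, a visit ends below zero with probability at most $e^{-\alpha\beta\gamma/2}\le e^{-\Lambda}$. There are at most $nT$ visits in total, and $nTe^{-\Lambda}\le\delta/3$.

**Convergence.** With probability at least $1-\delta$, the clipping is inactive, (10) holds, and $t_*>T$. Then (11) gives

$$\frac1T\sum_{t<T}r_l(t)\le\frac n{2\tau}.$$

Condition (i) gives $|r_l|\le r_l+2\gamma n$. The time average of $\sum_l|r_l|$ is therefore at most $n^2/(2\tau)+2\gamma n^2\le\sqrt\epsilon$. So at some $t<T$ we have $\mathcal L\le\epsilon$. ∎

### A.4 ReLU BatchNorm Details

We prove Corollary 3.1. Since $\kappa=O(N)=e^{o(L)}$, Corollary 2.2 and Theorem 2.3 reduce it to showing that $\max_l|c_l-\log\chi|\to0$ in probability.

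**Kernel.** Let $P=I-\mathbf 1\mathbf 1^{\top}/b$. For a neuron with centered preactivations $u\in\mathbb R^b$, write $v=|u|^2/b$ and $\tilde u=u/\sqrt v$. Given the earlier layers, the $N$ vectors $u$ in layer $l$ are independent with a common law $\mathcal N(0,K^l)$. The next kernel $K^{l+1}$ is an average of $N$ independent bounded matrices with mean

$$\mathcal V(K^l)=\sigma_w^2\,\mathbb E\big[P\tilde u_+\tilde u_+^{\top}P\big].$$

We use the following result of Yang et al. [3, Theorems 3.5–3.7]. For $b>3$, the matrix $K_*=\frac12\sigma_w^2(1-\varrho)P$ is a fixed point of $\mathcal V$, and all eigenvalues of the derivative of $\mathcal V$ at $K_*$ lie in $[0,1)$.

The map $\mathcal V$ is smooth near $K_*$, so in a suitable norm it is a contraction on all sufficiently small balls around $K_*$. Our inputs give $K^1=K_*$. For a fixed small ball, Chebyshev's inequality bounds the probability of leaving it in one layer by $O(1/N)$. As $L/N\to0$, we get $\max_l\|K^l-K_*\|\to0$ in probability.

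**APJN.** The Jacobian of BatchNorm at one neuron is $v^{-1/2}$ times the orthogonal projection $P-\tilde u\tilde u^{\top}/b$. Hence

$$\mathcal J^{l,l+1}(\mathbf 1)=\frac1{bN}\sum_{i=1}^N|W^{l+1}_{\cdot i}|^2\,\frac{f(u_i)}{v_i},\qquad f(u)=\sum_{x:\,u_x>0}\Big(1-\frac{1+\tilde u_x^2}b\Big).$$

Almost surely $f(u)+f(-u)=b-2$. The conditional mean of the APJN is therefore $\sigma_w^2\frac{b-2}{2b}\mathbb E[1/v]$.

At $K_*$, the variable $v$ is $\sigma_w^2(1-\varrho)/(2b)$ times a chi-square variable with $b-1$ degrees of freedom, so this mean equals $\chi$. The mean is continuous in the kernel. Since $b\ge6$, $\mathbb E[v^{-2}]$ is bounded near $K_*$. Chebyshev's inequality and a union bound give $\max_l|\mathcal J^{l,l+1}(\mathbf 1)-\chi|\to0$ in probability.

**Estimator.** The variance of $Q=\hat{\mathcal J}/\mathcal J$ is at most twice the operator norm of its quadratic form divided by the trace. On the events above, this is $O(\|W^{l+1}\|^2\max_iv_i^{-1}/N)$.

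The norms $\|W^{l+1}\|$ are bounded by a constant except with probability $Le^{-\Omega(N)}$. For fixed $\theta>0$, the second moment bound gives $\mathbb P(\max_iv_i^{-1}>\theta N)=O(1/N)$ in each layer. So the variances of $Q$ tend to zero uniformly in $l$, in probability. By (5), the variables $\log Q$ are uniformly integrable, and hence $\mathbb E\log Q\to0$ uniformly as well. ∎

### A.5 Layerwise Learning Rates

We prove Proposition 3.2. If $a_{l-1}=a_l=a_{l+1}=1$, then $d_l=0$. By induction on $t$, the scalars $a_{t+1},\dots,a_{L+1-t}$ receive only zero derivatives in the first $t$ steps, and so remain equal to 1. This proves the lower bound.

For the upper bound, use the critical point $(a_l^*)^2=e^{c(L/2+1-l)}$. In step $t=1,\dots,\lceil L/2\rceil$, move only $a_t$ and $a_{L+2-t}$, each to its target value. Just before this step $r_t=c$ and $r_{t-1}<c$, so $d_t>0$. A positive rate therefore takes $a_t$ from 1 to $a_t^*>1$. Symmetrically $d_{L+2-t}<0$, and a positive rate takes $a_{L+2-t}$ from 1 to $a^*_{L+2-t}<1$. When $L$ is even, the middle scalar is already at its target. ∎
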